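\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bX}{\mathbf{X}}

\title{Faithfulness of Bidirected Forests by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bidirected graph of a random vector records which pairs of its coordinates are marginally dependent. Malouche, Rajaratnam and Rolfs proved that, under composition and dual decomposable transitivity, this graph encodes exactly the conditional independences of the vector whenever it is a forest. Their proof dualizes a theorem of Becker, Geiger and Meek, which in turn rests on the Pearl--Paz theorem. We give a direct proof that needs neither theorem and no dualization. It is one induction on the size of the conditioning set, with two short cases, and it yields the global Markov property and faithfulness together. We also derive the same authors' two results on pseudographoid rules from one elementary lemma.
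\end{abstract}

\section{Introduction}

A graphical model summarizes the conditional independences of a random vector $\bX=\{X_v\}_{v\in V}$ by a graph on $V$. In the bidirected, or covariance, graph, $a$ and $b$ are adjacent when $X_a$ and $X_b$ are dependent. In the undirected, or concentration, graph, they are adjacent when $X_a$ and $X_b$ are dependent given all other coordinates. For either graph, $\bX$ is globally Markov if every independence read from the graph holds, and faithful if no others do.

Conditions for the global Markov property were given by \citet{PP} for undirected graphs, and by \citet{Kau} and \citet{BR} for bidirected graphs. Faithfulness was proved for undirected trees by \citet{BGM}, and for Gaussian bidirected trees by \citet{MR}. The culminating result of \citet[Theorem 6.4]{MRR}, which we call the main theorem, removes the Gaussian assumption. It says that a random vector satisfying composition and dual decomposable transitivity is globally Markov and faithful to its bidirected graph, provided that this graph is a forest.

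The existing proof first transfers the hypotheses to the undirected setting by duality. It then relies on three separate arguments. The Pearl--Paz induction gives the global Markov property. A derivation of \citet{BGM}, seventeen steps long in their conference version, shows that adjacent vertices are dependent given every set. A second induction, on path length, extends dependence to more distant vertices. The closest direct argument we know is that of \citet[Section 5]{Pena13}. He assumes weak transitivity in place of dual decomposable transitivity, and obtains a criterion that also applies to graphs with cycles. His argument avoids duality but keeps the same three parts, the first of which is quoted.

Our contribution is to replace all of this by one induction on the size of the conditioning set. Its base is the definition of the graph. Its step uses the fact that conditioning variables independent of $a$ can be deleted without changing whether $a$ and $b$ are independent. Since this is an equivalence, one application of it replaces both the Markov theorem and the argument for adjacent vertices. We also reprove the two other results of \citet{MRR}, on pairwise and global Markov properties and on pseudographoid rules. The saving there is more modest: one three-line induction serves for both.

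Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:tools} contains two elementary lemmas. Sections~\ref{sec:markov} and~\ref{sec:semi} treat the pseudographoid results. The main theorem is proved in Section~\ref{sec:faith}. That proof uses only Lemma~\ref{lem:delete} and can be read immediately after it. The undirected versions of the results are derived in the appendix.

\section{Preliminaries}\label{sec:prelim}

This section collects definitions, mostly in the notation of \citet{MRR}.

\subsection{Conditional Independence and Relations}

Let $V$ be a finite set. Lowercase letters denote elements of $V$, identified with singletons, and juxtaposition denotes disjoint union. A \emph{relation} $\cL$ is a set of triples $(A,B|S)$ of pairwise disjoint subsets of $V$, with $A$ and $B$ nonempty. We write $A\ci B\mid S$ for $(A,B|S)\in\cL$. The relation is \emph{symmetric} if $A\ci B\mid S$ implies $B\ci A\mid S$. A \emph{semigraphoid} is a symmetric relation satisfying
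\begin{equation}\label{eq:sg}
A\ci BC\mid S\quad\iff\quad A\ci C\mid S\ \text{ and }\ A\ci B\mid SC .
\end{equation}
The two implications from left to right are \emph{decomposition} and \emph{weak union}, and the converse is \emph{contraction}. The conditional independences of any random vector $\bX$ form a semigraphoid, denoted by $[\bX]$. The \emph{dual} of $\cL$ is
\[
\cL^\rceil=\{(A,B|S):(A,B|V\setminus ABS)\in\cL\},
\]
and $(\cL^\rceil)^\rceil=\cL$.

\subsection{Graphical Models and Markov Properties}

For a simple graph $\cG$ on $V$, let $[\cG]$ consist of the triples $(A,B|S)$ such that every path from $A$ to $B$ meets $S$. Thus $(A,B|S)\in[\cG]^\rceil$ means that no path from $A$ to $B$ lies inside $ABS$. Call a path an \emph{$S$-path} if all its inner vertices belong to $S$. In particular, an edge is an $S$-path for every $S$. A shortest path from $A$ to $B$ inside $ABS$ is an $S$-path, so
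\begin{equation}\label{eq:path}
(A,B|S)\in[\cG]^\rceil\quad\iff\quad\text{no $S$-path joins $A$ to $B$}.
\end{equation}

A relation $\cL$ is \emph{bidirected pairwise Markov} with respect to $\cG$ if $a\ci b\mid\emptyset$ for all distinct nonadjacent $a,b$. It is \emph{bidirected global Markov} if $[\cG]^\rceil\subseteq\cL$, and \emph{bidirected faithful} if $\cL\subseteq[\cG]^\rceil$. In the \emph{bidirected graph} $\cG_{bi}(\cL)$ of a symmetric relation, distinct $a,b$ are nonadjacent exactly when $a\ci b\mid\emptyset$.

\subsection{Additional Closure Rules}

The main theorem assumes the following two rules.
\begin{itemize}
\item \emph{Composition}: $A\ci B\mid S$ and $A\ci C\mid S$ imply $A\ci BC\mid S$.
\item \emph{Dual decomposable transitivity}: whenever $V=abcBDT$, with $B,D,T$ possibly empty,
\begin{equation}\label{eq:ddt}
aB\ci bD\mid T\ \text{ and }\ a\ci b\mid Tc
\quad\Longrightarrow\quad
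a\ci c\mid TbD\ \text{ or }\ c\ci b\mid TaB .
\end{equation}
\end{itemize}
The latter is rule 11 of \citet{MRR}, with their $e$ renamed $b$ and the complements written out. Two more rules are needed for Sections~\ref{sec:markov} and~\ref{sec:semi}.
\begin{itemize}
\item \emph{Localizability}: $A\ci B\mid S$ if and only if $a\ci b\mid SW$ for all $a\in A$, $b\in B$ and $W\subseteq AB\setminus ab$.
\item \emph{Reverse pseudographoid rule} $(R)$: $a\ci b\mid S$ and $a\ci c\mid S$ imply $a\ci b\mid Sc$ and $a\ci c\mid Sb$.
\end{itemize}

\section{Redundant Conditioning}\label{sec:tools}

We begin with two standard consequences of composition. They are the only tools used for the main theorem.

\begin{lemma}\label{lem:delete}
Let $\cL$ be a semigraphoid closed under composition.
\begin{enumerate}
\item $A\ci B\mid S$ if and only if $a\ci b\mid S$ for all $a\in A$ and $b\in B$.
\item If $a\ci Z\mid T$, then $a\ci b\mid TZ\iff a\ci b\mid T$ for every $b\notin aTZ$.
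\end{enumerate}
\end{lemma}
\begin{proof}
(1): Apply decomposition in one direction and composition in the other, to each of the two arguments in turn.

(2): Both sides imply $a\ci bZ\mid T$, the left by contraction and the right by composition. This statement implies both sides, by weak union and decomposition.
\end{proof}

Part (1) remains true under weaker assumptions, and this accounts for both results on pseudographoid rules. Compare \citet[Lemma 3]{Pena16}, where it is proved for compositional graphoids described by elementary triples.

\begin{lemma}\label{lem:pairs}
Let $\cL$ be symmetric, localizable and closed under $(R)$. If $a\ci b\mid S$ for all $a\in A$ and $b\in B$, then $A\ci B\mid S$.
\end{lemma}
\begin{proof}
By localizability, it suffices to prove $a\ci b\mid SW$ for all $a\in A$, $b\in B$ and $W\subseteq AB\setminus ab$. We use induction on $|W|$, the case $W=\emptyset$ being assumed. Write $W=Tc$, where by symmetry $c\in B$. Then $a\ci b\mid ST$ and $a\ci c\mid ST$ by induction, and $(R)$ gives $a\ci b\mid SW$.
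\end{proof}

\section{Pseudographoid Rules and the Global Markov Property}\label{sec:markov}

We first apply Lemma~\ref{lem:pairs} to Theorem 4.5 of \citet{MRR}; see also \citet[Lemma 3]{LM}. No further induction is needed. It is enough to split an induced subgraph into components, as in the connected set Markov property of \citet{Ric}.

\begin{thm}[\citealp{MRR}]\label{thm:markov}
Let $\cL$ be bidirected pairwise Markov with respect to $\cG$. Then $\cL$ is bidirected global Markov with respect to $\cG$ if and only if $\cM=\cL\cap[\cG]^\rceil$ is symmetric, localizable and closed under $(R)$.
\end{thm}
\begin{proof}
$(\Leftarrow)$: Let $(A,B|S)\in[\cG]^\rceil$. In the subgraph induced by $ABS$, let $A'$ be the union of the components meeting $A$, and let $B'\supseteq B$ be the rest. No edge joins $A'$ to $B'$, so Lemma~\ref{lem:pairs}, applied to $\cM$, gives $(A',B'|\emptyset)\in\cM$. By localizability, $(a,b|SW)\in\cM$ for all $a\in A$, $b\in B$ and $W\subseteq AB\setminus ab$. By localizability again, $(A,B|S)\in\cM$.

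$(\Rightarrow)$: Now $\cM=[\cG]^\rceil$, which is symmetric. An $Sc$-path from $a$ to $b$, stopped when it first reaches $b$ or $c$, is an $S$-path. This and the same statement with $b,c$ exchanged give $(R)$. If $W\subseteq AB\setminus ab$, an $SW$-path from $a\in A$ to $b\in B$ lies inside $ABS$, which gives the forward implication of localizability. For the converse, take $W=\emptyset$ and use \eqref{eq:path}.
\end{proof}

\begin{rem}
Symmetry is tacit in the original statement and is used in its proof. It cannot be omitted. Let $V=abc$, let $ac$ be the only edge, and let $\cL$ consist of $(a,b|\emptyset)$, $(c,b|\emptyset)$ and the five triples whose first entry is $b$. Then $\cL\subseteq[\cG]^\rceil$ is pairwise Markov, localizable and closed under $(R)$, but it lacks $(a,b|c)\in[\cG]^\rceil$.
\end{rem}

\section{Semigraphoids and Pseudographoid Rules}\label{sec:semi}

Lemma~\ref{lem:pairs} also replaces the three successive inductions behind Lemma 5.3 of \citet{MRR}, in whose statement ``intersection'' is a misprint for ``composition''. Later treatments of this equivalence include \citet[Lemma 1]{Pena16} and \citet[Section 2]{Boe}.

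\begin{lemma}[\citealp{MRR}]\label{lem:comp}
A semigraphoid is closed under $(R)$ if and only if it is closed under composition.
\end{lemma}
\begin{proof}
Composition followed by weak union gives $(R)$. Conversely, assume $(R)$, and let $A\ci B\mid S$ and $A\ci C\mid S$. By decomposition, $a\ci x\mid S$ for all $a\in A$ and $x\in BC$. Semigraphoids are localizable (Lemma~\ref{lem:local}), so Lemma~\ref{lem:pairs} gives $A\ci BC\mid S$.
\end{proof}

\section{Faithfulness}\label{sec:faith}

We now prove the main theorem, and then recover the Gaussian result from it.

\subsection{The General Case}

The proof works for any semigraphoid. Theorem 6.4 of \citet{MRR} is the case $\cL=[\bX]$.

\begin{thm}[\citealp{MRR}]\label{thm:main}
Let $\cL$ be a semigraphoid closed under composition and dual decomposable transitivity. If $\cG=\cG_{bi}(\cL)$ is a forest, then $\cL^\rceil=[\cG]$. Equivalently, for every triple $(A,B|S)$,
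\begin{equation}\label{eq:main}
A\ci B\mid S\quad\iff\quad\text{no $S$-path joins $A$ to $B$}.
\end{equation}
\end{thm}

\begin{proof}
We prove \eqref{eq:main} by induction on $|S|$. By Lemma~\ref{lem:delete}(1), for each $S$ it suffices to treat $A=a$ and $B=b$. For $S=\emptyset$ this is the definition of $\cG$. Let $S\neq\emptyset$.

\medskip\noindent
\emph{Case 1: no $S$-path from $a$ to $b$ has an inner vertex.}
Write $S=Tc$ for any $c\in S$. There cannot be $T$-paths from $c$ to both $a$ and $b$, since their union would contain an $S$-path from $a$ to $b$ other than the edge $ab$. By symmetry, assume there is none from $c$ to $a$. Then $a\ci c\mid T$ by induction. Lemma~\ref{lem:delete}(2) and induction now give
\[
a\ci b\mid S\quad\iff\quad a\ci b\mid T\quad\iff\quad\text{no $T$-path joins $a$ to $b$}.
\]
This is \eqref{eq:main}, because in the present case the $S$-paths and the $T$-paths from $a$ to $b$ are the same.

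\medskip\noindent
\emph{Case 2: some $S$-path from $a$ to $b$ has an inner vertex $c$.}
We must show that $a\ci b\mid S$ fails. Write $S=Tc$. Since $\cG$ is a forest, $a$ and $b$ lie in different components of $\cG-c$. Split $V\setminus S$ into the part $aB$ lying in the component of $a$, and the rest $bD$. Every path from $aB$ to $bD$ passes through $c\notin T$, so $aB\ci bD\mid T$ by induction. If $a\ci b\mid S$ held, \eqref{eq:ddt} would give
\[
a\ci c\mid TbD\quad\text{or}\quad b\ci c\mid TaB .
\]
By decomposition, $a\ci bD\mid T$ and $b\ci aB\mid T$, so Lemma~\ref{lem:delete}(2) would give $a\ci c\mid T$ or $b\ci c\mid T$. Both are false by induction, because $c$ cuts the given path into two $T$-paths.
\end{proof}

\begin{rem}
The splitting at $c$ in Case 2 is due to \citet{BGM}, and \citet{Pena13} likewise conditions on $S\setminus c$. The observation that $c$ cannot be joined to both $a$ and $b$ is the dual of the step of \citet{PP}. Admitting inner vertices one at a time is familiar from the algorithm of \citet{War}. What we believe to be new is the way these ideas are combined. Case 1 allows $a$ and $b$ to be adjacent and proves an equivalence, so the Markov property and the dependence of adjacent vertices need no proofs of their own.
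\end{rem}

\subsection{The Gaussian Case}

The theorem of \citet{MR} follows from Theorem~\ref{thm:main} and the next lemma, whose proof is the bidirected counterpart of an argument of \citet{BGM}. The covariance matrix may be singular.

\begin{lemma}
If $\bX$ is Gaussian, then $[\bX]$ is closed under composition and dual decomposable transitivity.
\end{lemma}
\begin{proof}
Let $\sigma_{xy}$ be the conditional covariance of $X_x$ and $X_y$ given $\bX_T$. Then $A\ci B\mid T$ means that $\sigma_{ab}=0$ for all $a\in A$ and $b\in B$, which gives composition.

Assume the premises of \eqref{eq:ddt}. The first gives $\sigma_{ab}=0$. If $\sigma_{cc}>0$, the second gives $\sigma_{ab}-\sigma_{ac}\sigma_{bc}/\sigma_{cc}=0$. If $\sigma_{cc}=0$, then $\sigma_{ac}=0$. In either case $\sigma_{ac}\sigma_{bc}=0$, and by symmetry we may assume $a\ci c\mid T$. As $a\ci bD\mid T$, Lemma~\ref{lem:delete}(2) gives $a\ci c\mid TbD$.
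\end{proof}

\section{Conclusions}

For bidirected forests, the global Markov property and faithfulness are easier to prove together than separately. A single induction establishes both, using acyclicity once and dual decomposable transitivity once. The two results on pseudographoid rules reduce to a lemma that involves no graph. Duality is needed only afterwards, to read off the undirected statements.

\appendix
\section{Additional Proofs}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\begin{lemma}[\citealp{Mat}]\label{lem:local}
Every semigraphoid is localizable.
\end{lemma}
\begin{proof}
The forward implication follows from symmetry, decomposition and weak union. For the converse we use induction on $|AB|$, the case $|AB|=2$ being trivial. By symmetry, write $B=B'c$ with $B'\neq\emptyset$. The assumed statements $a\ci b\mid SW$ give $A\ci c\mid S$ and $A\ci B'\mid Sc$ by induction. Contraction gives $A\ci B\mid S$.
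\end{proof}

The undirected results involve three further rules.
\begin{itemize}
\item \emph{Intersection}: $A\ci B\mid SC$ and $A\ci C\mid SB$ imply $A\ci BC\mid S$.
\item \emph{Pseudographoid rule} $(P)$: the converse of $(R)$.
\item \emph{Decomposable transitivity}: $aB\ci bD\mid c$ and $a\ci b\mid BD$ imply $a\ci c\mid B$ or $c\ci b\mid D$.
\end{itemize}

\begin{lemma}[\citealp{MRR}]
Passing from $\cL$ to $\cL^\rceil$ preserves symmetry, localizability and the semigraphoid rules. It exchanges composition with intersection, $(R)$ with $(P)$, and \eqref{eq:ddt} with decomposable transitivity.
\end{lemma}
\begin{proof}
Symmetry is clearly preserved. With $K=V\setminus ABCS$, duality acts by
\[
(A,BC|S)\leftrightarrow(A,BC|K),\qquad
(A,B|S)\leftrightarrow(A,B|KC),\qquad
(A,B|SC)\leftrightarrow(A,B|K),
\]
and likewise with $B,C$ exchanged. These substitutions turn \eqref{eq:sg} into itself with $B,C$ exchanged, composition into intersection, and $(R)$ into $(P)$. The four triples of \eqref{eq:ddt} are the duals of those in decomposable transitivity. For localizability, put $K=V\setminus ABS$. The dual of $(a,b|SW)$ is $(a,b|KW')$, where $W'$ is the complement of $W$ in $AB\setminus ab$, and $W'$ ranges over the same sets as $W$.
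\end{proof}

The undirected graph and the undirected Markov properties of $\cL$ are, by definition, the bidirected ones of $\cL^\rceil$. Applying Theorem~\ref{thm:markov}, Lemma~\ref{lem:comp} and Theorem~\ref{thm:main} to $\cL^\rceil$ therefore gives Theorem 4.3 (again with symmetry understood), Lemma 5.2 and Theorem 6.3 of \citet{MRR}. The last of these is the theorem of \citet{BGM}: a semigraphoid closed under intersection and decomposable transitivity, whose undirected graph $\cG$ is a forest, equals $[\cG]$.

\end{document}
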